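# When Longer Optimization Cannot Help: A Query Theory of Model-Based Control with Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoding model controls a neuron by optimizing its own input, and the optimizer exploits whatever the training images left undetermined. The existing theory of this failure assumes a linear model and a straight optimization path. We treat nonlinear networks of any depth, nonlinear neurons and arbitrary optimizers. In the $d$ input directions orthogonal to the training images, a dense first layer keeps its Gaussian initialization $G$, and backpropagation reaches $G$ only through matrix–vector products. For every Lipschitz objective $\Psi(x,Gx)$, with no convexity or separability assumed, we show that the best value attainable with $T$ products is asymptotically the value of a matrix-free control problem that does not depend on $T$. Hence $O(\varepsilon^{-2})$ products achieve, to within $\varepsilon$, everything that almost $d$ products and unlimited computation can achieve. For wide networks we solve the problem in closed form, which gives the largest overprediction that gradient-based stimulus synthesis can produce. The Jacobian predicts this overprediction exactly if and only if a curvature inequality holds. In general it can overstate the overprediction by an arbitrary factor, whereas the variance of the response to input noise determines it up to the square root of a logarithm.

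## 1 Introduction

Images synthesized by maximizing an encoding model can drive visual neurons (Bashivan et al., 2019; Walker et al., 2019), but models with equal held-out accuracy differ widely in how well they do so (Prince et al., 2026). Anonymous (2026) explained this for linear students. Weight in low-variance input directions is invisible to prediction, yet it inflates the response that the model predicts for its own stimuli. They proposed a Jacobian-based diagnostic for deep networks and left its relation to control error unproved.

The nonlinear problem is harder because *the answer could depend on the optimizer*. A linear model has one gradient, so one step finds all there is to exploit. A nonlinear model offers new gradients at every point, and experiments run thousands of adaptive, preconditioned, noisy steps. A theory of control must say what all such procedures can find. We show that there is a single answer. It is reached after a number of steps independent of the dimension, and it does not change until the number of steps is nearly the dimension.

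Our contributions are: **(i)** a reduction of stimulus synthesis on a trained network to a query problem for a Gaussian matrix (Sec. 2); **(ii)** the value of that problem for every Lipschitz objective, with matching finite-dimensional bounds (Sec. 3); **(iii)** a closed form for wide networks, with a necessary and sufficient condition for the Jacobian diagnostic to be exact (Sec. 4); **(iv)** a sharp bound on overprediction that holds for every controller, and a nonlinear account of peer review (Sec. 5). Proofs are in the appendix.

**Related work.** Melamed et al. (2023) showed that first-layer weights off the data subspace stay at initialization and create adversarial directions. Bartlett et al. (2021) analyzed a single gradient step on random deep networks.

The closest mathematical work concerns algorithmic thresholds. Incremental algorithms for spin glasses are due to Subag (2021), Montanari (2019), El Alaoui et al. (2021) and Sellke (2024), and Huang & Sellke (2022) proved them optimal among Lipschitz algorithms. Our closed form has the shape of their spherical threshold, and we attain it with their two-phase schedule. For separable objectives $\sum_j h((Gx)_j)$, Montanari & Zhou (2024) describe the reach of incremental message passing by a stochastic control problem and conjecture that it is optimal. Huang et al. (2026) prove hardness for Lipschitz algorithms in that setting, as do Montanari & Subag (2026) for random polynomial systems. Lipschitz algorithms may read the whole matrix, but they include gradient methods only for a dimension-free time and with stable updates.

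Celentano et al. (2020) and Benning & Döring (2026) treat general first-order methods for a fixed number of steps. Simchowitz et al. (2018) prove matrix–vector lower bounds for eigenvector problems. To our knowledge, Theorem 2 is the first sharp characterization that allows an arbitrary objective, arbitrary discontinuous updates and a nearly linear number of steps.

## 2 Away from its data, a trained network is a random matrix

**Teacher and student.** The neuron is an arbitrary function $f^\star$ of the image $s$. The student is $f(s)=\Phi(Ws)$, where $W$ is a dense layer with $p$ units and $\Phi$ is the rest of the network. Let $V$ be a subspace containing the training images $s_i$, and identify $V^\perp$ with $\mathbb R^d$. The initial entries of $W$ are i.i.d. centered Gaussians, independent of $V$, the data and all other randomness in training. We assume nothing else about the images or the responses.

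**Proposition 1 (Training leaves a Gaussian block).** *Train the network by stochastic gradient descent, with or without momentum and weight decay, on a loss that depends on $W$ only through the vectors $Ws_i$. Then*
$$f(v+x)=F(v,Gx),\qquad v\in V,\ x\in\mathbb R^d, \tag{1}$$
*where $G\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of the function $F$. The same holds if $W$ is frozen and $\Phi$ is fitted to the $Ws_i$ and the responses by any rule, such as cross-validated ridge. (Proof: App. A.)*

This is the observation of Melamed et al. (2023). If natural images lie in $V$, held-out accuracy carries no information about the second argument of $F$. From now on we condition on $F$. We assume $p\ge d\ge16$. A narrower layer can be padded with rows that $F$ ignores and that a controller simulates for itself.

**Controllers.** A *$T$-query controller* knows everything except $G$, and has private randomness and unlimited computation. It makes at most $T$ adaptive queries, each either forward ($e\mapsto Ge$) or backward ($u\mapsto G^\top u$), and outputs a unit vector $x$. The stimulus is $v+rx$ for some $v\in V$ and radius $r$.

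By Eq. 1, evaluating $f$ and $\nabla f$ at any image costs two queries. The class therefore contains feature accentuation (Hamblin et al., 2024) with any preconditioner, augmentation, restart rule or image prior.

**Objectives.** We score the output by a function $\Psi(x,Gx)$ that satisfies
$$|\Psi(x,y)-\Psi(x',y')|\le L\big(\|x-x'\|+\|y-y'\|\big).$$
Let $\mathrm{Opt}_T(\Psi)$ be the supremum of $\mathbb E\,\Psi(x,Gx)$ over $T$-query controllers. The objective may combine the prediction $F(v,ry)$, the true response $f^\star(v+rx)$ and penalties on the image, whenever these are Lipschitz. It may also include a supremum over $v$. Below, $C$ denotes a universal constant.

## 3 A few queries do the work of almost $d$

**Plans.** The benchmark is a control problem that contains no matrix. A *plan* consists of a length $m\le d$, **deterministic** vectors $a,c\in\mathbb R^m$ with $\|a\|=1$ and $\|c\|\le1$, and a randomized rule for playing $m$ rounds. In round $t$ the rule:

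1. names a unit vector $e_t\in\mathbb R^d$ orthogonal to the earlier ones, and then observes $g_t\sim\mathcal N(0,I_p/d)$;
2. names a unit vector $u_t\in\mathbb R^p$ orthogonal to the earlier ones, and then observes $z_t\sim\mathcal N(0,I_d/d)$.

Each observation is independent of everything before it. Put
$$x=\sum_t a_te_t,\qquad y=\sum_t a_tg_t+\sum_t c_tu_t,\qquad \zeta=\big(\langle z_t,x\rangle\big)_{t\le m},$$
and define
$$\mathcal V(\Psi):=\sup_{\text{plans}}\ \mathbb E\big[\Psi(x,y)-L\|\zeta-c\|\big]. \tag{2}$$

The hidden activation $y$ is noise plus steering. The noise is revealed only as the stimulus is committed. Steering along $u_t$ must be earned by aligning the uncommitted part of the stimulus with $z_t$.

**Theorem 2 (The value of gradient-based control).** *Let $2\le T<d$ and $\varepsilon_T:=\sqrt{(T/d)\log(ep/T)}$. For every $L$-Lipschitz $\Psi$,*
$$\mathcal V(\Psi)-CL\Big(\frac1{\sqrt T}+\sqrt{\frac Td}\Big)\ \le\ \mathrm{Opt}_T(\Psi)\ \le\ \mathcal V(\Psi)+CL\,\varepsilon_T. \tag{3}$$
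*In particular, for $2\le K\le T$,*
$$0\le \mathrm{Opt}_T(\Psi)-\mathrm{Opt}_K(\Psi)\le CL\big(K^{-1/2}+\varepsilon_T\big). \tag{4}$$
*Further, for any $L$-Lipschitz $\Psi_1,\dots,\Psi_M$ and any $T$-query controller,*
$$\mathbb E\max_{j\le M}\big[\Psi_j(x,Gx)-\mathcal V(\Psi_j)\big]\le CL\Big(\varepsilon_T+\sqrt{\frac{\log M}{d}}\Big). \tag{5}$$
*(Proof: App. B.)*

If $p=O(d)$, then $\varepsilon_T\to0$ whenever $T=o(d)$. For polynomial width, $T=o(d/\log d)$ suffices. This range is optimal up to the logarithm, because $d$ queries reveal $G$ and can do arbitrarily better (Example 5).

The theorem is not specific to neurons. It covers projection pursuit and perceptrons with Lipschitz losses, with constraints on $x$ entered as distance penalties. In each of these problems, a limit proved for all algorithms with a bounded number of queries extends to almost $d$ queries.

**Why long runs compress.** A run of length $T$ is a plan whose coefficients $(a,c)$ are chosen in hindsight. These coefficients carry about $T\log(p/T)$ nats, so fixing them in advance costs little when this is much less than $d$.

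Once they are fixed, queries can be batched. The obstacle is that each query may depend on the answer just before it. We remove it by feeding the plan *answers to earlier batches*, held in a buffer of variance $1/K$. Those answers have the right law, and the outcome depends on them only through sums that the delay barely changes.

## 4 Wide networks: exact inflation and the reach of the Jacobian

Fix $(v,r)$, abbreviate $F(y):=F(v,ry)$, and let the controller maximize the prediction, so that $\Psi(x,y)=F(y)$. Suppose that $F$ is $L$-Lipschitz and $\nabla F$ is $\eta$-Lipschitz.

Wide layers make $\eta/L$ small. Consider a two-layer network with a smooth activation and a delocalized readout, at a radius that moves each preactivation by order one. There the natural bounds give $\eta/L$ of order $\sqrt{d/p}$.

**The gradient correlation.** Let $B_t$ be Brownian motion in $\mathbb R^p$ with covariance $tI/d$, and set
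$$\mu:=\mathbb EF(B_1),\qquad M_t:=\mathbb E[\nabla F(B_1)\mid B_t],\qquad \Gamma(t):=\mathbb E\|M_t\|^2. \tag{6}$$
Here $\mu$ is the mean response to a perturbation that was not optimized. The quantity $\Gamma(t)$ is the energy of the gradient after smoothing at scale $\sqrt{1-t}$.

If Hermite degree $k$ carries variance $\pi_k$ of $F(B_1)$, then $\Gamma(t)=d\sum_{k\ge1}k\pi_kt^{k-1}$. So $\Gamma$ is nondecreasing and convex, $\Gamma\le L^2$, and $\Gamma'(1)=d^{-1}\mathbb E\|\nabla^2F(B_1)\|_{\rm F}^2$ is finite. Let $q$ be the smallest $t\in[0,1)$ with $t\Gamma'(t)\ge\Gamma(t)$, and let $q=1$ if there is none. Define the *inflation*
$$A:=\sqrt{q\,\Gamma(q)}+\int_q^1\sqrt{\Gamma'(t)}\,dt. \tag{7}$$

**Theorem 3 (Closed form at any depth).**
$$\mu+A-C\big(\eta+Ld^{-1/4}\big)\ \le\ \mathcal V(F)\ \le\ \mu+A+\eta/2. \tag{8}$$
*(Proof: App. C.)*

**Two diagnostics.** The gradient energy $J:=\Gamma(1)$ plays the role of the Jacobian diagnostic. Up to a factor $1-1/d$, it is the mean squared tangential gradient of $x\mapsto F(Gx)$ on the sphere, so a linear theory predicts an inflation of $\sqrt J$. The second diagnostic needs no derivatives. It is the scaled variance of the response to noise,
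$$\nu^2:=d\operatorname{Var}F(B_1)=\int_0^1\Gamma(t)\,dt.$$

**Proposition 4 (When the Jacobian is exact).** *Suppose $\nu>0$. Then $A\le\sqrt J$, with equality if and only if $\Gamma'(1)\le\Gamma(1)$. In all cases*
$$\nu\ \le\ A\ \le\ \nu\sqrt{2\log(1+J/\nu^2)}. \tag{9}$$
*(Proof: App. D.)*

The linear theory is thus exact for finite perturbations until the Hessian energy $\Gamma'(1)$ overtakes the gradient energy $\Gamma(1)$. At fixed $\nu$, the gradient energy can raise the inflation only through a logarithm. This may bear on the finding of Anonymous (2026) that smoothed Jacobians rank non-robust models better than local ones, though we have not tested that.

**Example 5 (Three different answers).** Let $p=d^2$ and
$$F(y)=(pd)^{-1/2}\sum_j\xi_j\sin(\omega\sqrt d\,y_j),$$
with standard Gaussian readout weights $\xi_j$ known to the controller. Let $d\to\infty$ and then $\omega\to\infty$.

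- The Jacobian predicts an inflation $\sqrt J\sim\omega/\sqrt2$.
- The best stimulus has expected inflation at least of order $\sqrt{\log\omega}$.
- The best controller with $1\ll T\ll d/\log d$ attains $A\to\sqrt2$.

(Proof: App. D.)

## 5 What the neuron and a peer see

Now let the controller also choose $(v,r)$, adaptively, from a menu of $M$ pairs. Suppose that $L$ and $\eta$ are valid for every pair. A grid on a $k$-dimensional space $V$ has $\log M$ of order $k$, up to a logarithm of the resolution.

**Corollary 6 (A sharp bound on overprediction).** *For $2\le T<d$, every $T$-query controller satisfies*
$$\mathbb E\Big(\big|f(v+rx)-\mu(v,r)\big|-A(v,r)\Big)_+\le\frac\eta2+CL\Big(\varepsilon_T+\sqrt{\frac{\log M}d}\Big). \tag{10}$$
*Conversely, for each $(v,r)$ and each sign, some $T$-query controller attains $\mu(v,r)\pm A(v,r)$ in expectation, up to an error $C\eta+CL(T^{-1/2}+\varepsilon_T)$. (Proof: App. D.)*

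Up to these errors, a controller that maximizes its prediction selects the pair that maximizes $\mu+A$. If the neuron ignores $V^\perp$, the control error is then
$$f-f^\star\ \approx\ \underbrace{\mu(v,r)-f^\star(v)}_{\text{prediction error on a noisy image}}\ +\ \underbrace{A(v,r)}_{\text{self-generated inflation}}. \tag{11}$$

**The linear case.** Take $F(v,y)=\langle\beta,v\rangle+\langle w,y\rangle$ and $f^\star=\langle\beta^\star,v\rangle$. Then $A=r\|w\|$. Maximizing $\mu+A$ on a Euclidean ball gives a ratio of true to predicted response equal to $\langle\beta,\beta^\star\rangle/(\|\beta\|^2+\|w\|^2)$. This is the control slope of Anonymous (2026), with $\|w\|^2$ as the norm inflation.

**Peer review.** Consider a twin network with the same $F$ and an independent block $G'$. For any stimulus generated from $G$, the vector $G'x$ has the law of $B_1$. By the Gaussian Poincaré inequality, the twin reports $\mu(v,r)$ with standard deviation at most $L/\sqrt d$. It therefore makes only the first error in Eq. 11, although it would make both on its own stimuli.

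## 6 Discussion

For the networks considered here, the limit of gradient-based stimulus synthesis is a property of the network and the objective. No change of optimizer moves it appreciably until the number of passes approaches the input dimension. In wide networks the limit is determined by one curve, $\Gamma$, which can be estimated without recording from the neuron.

**Limitations.** Proposition 1 needs a dense first layer and directions that the training images leave exactly unexplored. It does not cover convolutions, adversarial training or coordinatewise adaptive training rules, so it does not apply literally to the backbones of Prince et al. (2026). The controller of Theorem 2 uses few queries, but may need heavy computation for a general $\Psi$. Equation 8 is informative only when $\eta$ and $Ld^{-1/4}$ are small relative to $A$. We determine what the best controller attains, and a given optimizer may attain less. We have not optimized the constants or analyzed neuronal data.

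## A Gaussian toolkit

Call a vector *fresh* if it is $\mathcal N(0,I/d)$ and independent of everything before it. We use two standard facts.

- An $\ell$-Lipschitz function of fresh vectors has variance at most $\ell^2/d$ (Poincaré).
- A $k\times k'$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries has mean operator norm at most $(\sqrt k+\sqrt{k'})/\sqrt d$.

Whenever a Gram–Schmidt step degenerates, we take any new orthonormal direction, chosen measurably.

*Proof of Proposition 1.* The initial restrictions of $W$ to $V$ and to $V^\perp$ are independent. The loss gradient in $W$ has the form $\sum_i\delta_is_i^\top$, so it vanishes on $V^\perp$. By induction, $W|_V$ and $\Phi$ evolve without reference to $W|_{V^\perp}$, which is only rescaled by weight decay. Hence $W|_{V^\perp}=\theta G$, where $G$ is the normalized initial block and is independent of $(\theta,W|_V,\Phi)$. Set $F(v,y)=\Phi(Wv+\theta y)$. The frozen case is immediate. ∎

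The next lemma is a form of the conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011).

**Lemma 7 (Answers are fresh).** *Suppose that a controller makes orthonormal forward queries $e_1,\dots,e_m$ and orthonormal backward queries $u_1,\dots,u_{m'}$, interleaved in a deterministic order. It can compute a fresh $g_t$ right after querying $e_t$, and a fresh $z_s$ right after querying $u_s$, such that for every unit vector $x=\sum_ta_te_t$,*
$$\Big\|Gx-\sum_ta_tg_t-\sum_s\langle z_s,x\rangle u_s\Big\|\le\|N\|_{\rm op}. \tag{12}$$
*Here $N\in\mathbb R^{m'\times m}$ has i.i.d. $\mathcal N(0,1/d)$ entries.*

*Proof.* Let $P$ and $Q$ project onto the forward and backward queries already answered. Given the past, $(I-Q)G(I-P)$ has the law it would have if $G$ were an independent copy. This holds initially. It persists because a query reveals one column or row of this block, in an orthonormal basis determined by the past.

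With private fresh vectors $\tilde g_t,\tilde z_s$ and the current projections, put
$$g_t=(I-Q)Ge_t+Q\tilde g_t,\qquad z_s=(I-P)G^\top u_s+P\tilde z_s.$$
These vectors are fresh. Let $N_{st}=\langle u_s,g_t\rangle$ if $u_s$ precedes $e_t$, and $N_{st}=\langle z_s,e_t\rangle$ otherwise. The entries of $N$ are coordinates of fresh vectors along orthonormal directions already chosen, so they are i.i.d. $\mathcal N(0,1/d)$.

If $u_s$ precedes $e_t$, then $\langle u_s,Ge_t\rangle=\langle z_s,e_t\rangle$. Therefore
$$Ge_t=g_t+\sum_s\big(\langle z_s,e_t\rangle-N_{st}\big)u_s.$$
Multiply by $a_t$ and sum over $t$. ∎

A *run* is a random sequence $(e_t,g_t,u_t,z_t)_{t\le m}$ in which the $e_t$ are orthonormal, the $u_t$ are orthonormal, and the $g_t,z_t$ are fresh. Every run is produced by a randomized rule, namely sampling each $e_t$ and $u_t$ from its conditional law given the earlier terms.

The next lemma uses the stepwise coupling of Marton (1986), together with the inequality of Talagrand (1996): for $\gamma=\mathcal N(0,I/d)$ and any law $\rho$, we have $W_2^2(\rho,\gamma)\le\frac2d\mathrm{KL}(\rho\|\gamma)$.

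**Lemma 8 (A conditioned run is close to a run).** *Take a run and any event $\mathcal E$ of positive probability. There is a sequence $(e,g,u,z)$ with the law of the run given $\mathcal E$, coupled with $(g',z')$ so that $(e,g',u,z')$ is a run and*
$$\mathbb E\sum_t\big(\|g_t-g_t'\|^2+\|z_t-z_t'\|^2\big)\le\frac2d\log\frac1{\mathbb P(\mathcal E)}.$$

*Proof.* Generate the conditioned sequence term by term. At each Gaussian term, draw the pair of unprimed and primed vectors from an optimal coupling of two laws: the conditional law of that term given the unprimed past, and $\mathcal N(0,I/d)$. The primed vector is then fresh.

Talagrand's inequality bounds the cost of this step by $2/d$ times the conditional relative entropy. By the chain rule, these entropies sum in expectation to at most the relative entropy of the conditioned law with respect to the original one. That is at most $\log(1/\mathbb P(\mathcal E))$. ∎

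## B The value of gradient-based control: proofs

Equation 4 follows from Eq. 3, and the upper bound in Eq. 3 is Eq. 5 with $M=1$. It remains to prove Eq. 5 and the lower bound in Eq. 3.

### B.1 No controller beats a plan

*Step 1: normal form.* Pad each query to a round made of one forward and one backward query. Add a last round that queries the output $x$, and orthonormalize all queries. The original answers can be recovered by linearity.

Lemma 7 now gives a run of length $m=T+1\le d$, with $x=\sum_ta_te_t$ for a random unit vector $a$. Let $\mathbf g$ and $\mathbf z$ be the matrices with columns $g_t$ and $z_t$, so that $\zeta=\mathbf z^\top x$.

*Step 2: rounding.* Let $\delta=\sqrt{m/p}$. Take $\delta$-nets of the unit sphere and of the unit ball of $\mathbb R^m$, each of size at most $(3/\delta)^m$. Let $\bar a$ and $\bar c$ be the net points nearest to $a$ and $\zeta$. Then
$$\|\zeta-\bar c\|\le\delta+(\|\mathbf z\|_{\rm op}-1)_+.$$
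Let $j$ attain the maximum in Eq. 5, and call $\pi=(j,\bar a,\bar c)$ the label. With $\bar x=\sum_t\bar a_te_t$, define
$$R_\pi=\Psi_j\Big(\bar x,\ \sum_t\bar a_tg_t+\sum_t\bar c_tu_t\Big)-L\|\mathbf z^\top\bar x-\bar c\|-\mathcal V(\Psi_j).$$
By Eq. 12,
$$\Psi_j(x,Gx)-\mathcal V(\Psi_j)-R_\pi\le L\Big[\delta\big(1+\|\mathbf g\|_{\rm op}+\|\mathbf z\|_{\rm op}\big)+2\|\zeta-\bar c\|+\|N\|_{\rm op}\Big].$$
We have $\mathbb E\|\mathbf g\|_{\rm op}\le2\sqrt{p/d}$ and $\mathbb E(\|\mathbf z\|_{\rm op}-1)_+\le2\sqrt{m/d}$. So the right side has mean at most $CL\sqrt{m/d}$.

*Step 3: removing hindsight.* Fix a value $\ell$ of the label, with probability $p_\ell>0$. Its coefficients are deterministic, so Eq. 2 shows that $R_\ell$ has mean at most zero on every run.

For fixed $e$ and $u$, the function $R_\ell$ is $2L$-Lipschitz in $(g,z)$. Lemma 8 with $\mathcal E=\{\pi=\ell\}$ therefore gives
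$$\mathbb E[R_\ell\mid\pi=\ell]\le2L\sqrt{(2/d)\log(1/p_\ell)}.$$
Average over $\ell$ and apply Jensen's inequality. The entropy of the label is at most $\log M+m\log(9p/m)$, so
$$\mathbb ER_\pi\le2L\sqrt{(2/d)\big(\log M+m\log(9p/m)\big)}.$$
Together with Step 2, this proves Eq. 5. ∎

### B.2 Every plan can be played with few queries

*Step 1: batches.* Fix a plan of any length $m$. We may assume that all $a_t,c_t>0$. Indeed, we can flip the signs of $(a_t,e_t,g_t)$ or of $(c_t,u_t,z_t)$, and the value of a plan is continuous in $(a,c)$. Let
$$K=\lfloor T/2\rfloor,\qquad h=1/K,\qquad \alpha_t=\sum_{s\le t}a_s^2,\qquad\gamma_t=\sum_{s\le t}c_s^2.$$

Put $t_0=0$, and let $t_i$ be the first $t$ with $\alpha_t>\alpha_{t_{i-1}}+h$, for as long as one exists. Define $s_0=0,s_1,\dots$ in the same way from $\gamma$. These times are deterministic. Each side has fewer than $K$ batches and leaves over squared mass at most $h$.

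Let $E_i$ be the normalization of $\sum_{t_{i-1}<t\le t_i}a_te_t$, and let $U_j$ be the normalization of $\sum_{s_{j-1}<t\le s_j}c_tu_t$. Both families are orthonormal. Define the delayed intervals
$$H_0=[0,h],\qquad H_i=\big[h+\alpha_{t_{i-1}},\ \min(h+\alpha_{t_i},1)\big],\qquad H'_j=\big[h+\gamma_{s_{j-1}},\ h+\gamma_{s_j}\big].$$
The $H_i$ partition $[0,1]$. Only the last one can be shortened by the minimum, and by at most $h$.

*Step 2: the controller.* It builds paths $B$ in $\mathbb R^p$ and $Z$ in $\mathbb R^d$. To *extend* a path over an interval $H$ using a fresh vector $g$, it sets the increment over $H$ to $\sqrt{|H|}\,g$ and fills in the interior with a private Brownian bridge.

It first draws $Z$ on $[0,h]$ privately. It then queries a uniformly random unit vector $e_0'$, and extends $B$ over $H_0$ using the fresh vector $g_0'$ of Lemma 7. Next it simulates the plan on the observations
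$$g_t=\frac{B_{\alpha_t}-B_{\alpha_{t-1}}}{a_t},\qquad z_t=\frac{Z_{\gamma_t}-Z_{\gamma_{t-1}}}{c_t},$$
pausing on two kinds of occasion.

- When the plan names $e_{t_i}$, the controller queries $e_i'$, the Gram–Schmidt normalization of $E_i$ against $e_0',\dots,e_{i-1}'$. It extends $B$ over $H_i$ using the resulting $g_i'$.
- When the plan names $u_{s_j}$, the controller queries $U_j$. It extends $Z$ over $H_j'$ using the resulting $z_j'$.

By the choice of $t_i$ and $s_j$, each path is always known as far as the plan needs it. After at most $2K\le T$ queries, the controller outputs the unit vector
$$x'=\sum_{i\ge0}\sqrt{|H_i|}\,e_i'.$$

The vectors $g_i',z_j'$ are fresh and the intervals are deterministic. So $B$ and $Z$ are independent Brownian motions, independent of $e_0'$ and of the plan's private randomness. The simulated plan therefore has its correct law, and is independent of $e_0'$. Let $x,y,\zeta$ be its outcome.

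*Step 3: the stimulus is close.* Let $\rho_i=\langle e_0',E_i\rangle$ and $\rho^2=\sum_i\rho_i^2$. By independence, $\mathbb E\rho^2\le K/d$.

Suppose that $\rho^2\le1/2$. The projection of $E_i$ onto $\mathrm{span}(e_0',E_1,\dots,E_{i-1})$ then has length at most $\sqrt2|\rho_i|$, so $\|e_i'-E_i\|\le2|\rho_i|$. By Cauchy–Schwarz,
$$\Big\|\sum_{i\ge1}\sqrt{|H_i|}\,(e_i'-E_i)\Big\|\le3\rho.$$
This bound also holds when $\rho^2>1/2$, because the left side is at most $2$.

The term in $e_0'$, the shortened last batch and the leftover mass each contribute at most $\sqrt h$ to $\|x'-x\|$. With $\Delta:=\sqrt h+\sqrt{K/d}$, we obtain
$$\big(\mathbb E\|x'-x\|^2\big)^{1/2}\le3\Delta. \tag{13}$$

*Step 4: the hidden activation is close.* The noise terms agree exactly:
$$\sum_i\sqrt{|H_i|}\,g_i'=B_1=\sum_ta_tg_t.$$
For the steering, put $c_j'=\sqrt{|H_j'|}$. Only the leftover mass is missing from $\sum_jc_j'U_j$, so this sum is within $\sqrt h$ of $\sum_tc_tu_t$. We must compare $\zeta_j':=\langle z_j',x'\rangle$ with $c_j'$.

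Let $I_t=[\gamma_{t-1},\gamma_t]$ and
$$\Lambda_{jt}=\frac{|H_j'\cap I_t|}{\sqrt{|H_j'|\,|I_t|}}.$$
This is the matrix of inner products between two orthonormal systems in $L^2(\mathbb R)$, so $\|\Lambda\|_{\rm op}\le1$.

Gaussian regression gives $z_j'=\sum_t\Lambda_{jt}z_t+n_j$. Here $n_j$ is centered, has covariance at most $I/d$, and is independent of the simulated plan. Hence $\mathbb E\sum_j\langle n_j,x\rangle^2\le K/d$. Moreover
$$\|c'-\Lambda c\|^2=\sum_j\frac{|H_j'\setminus[0,\gamma_m]|^2}{|H_j'|}\le h.$$

Let $\mathbf z'$ be the matrix with columns $z_j'$. Then
$$\zeta'-c'=\Lambda(\zeta-c)+(\Lambda c-c')+\big(\langle n_j,x\rangle\big)_j+\mathbf z'^\top(x'-x).$$
Since $\mathbb E\|\mathbf z'\|_{\rm op}^2\le C$, Eq. 13 gives $\mathbb E\|\zeta'-c'\|\le\mathbb E\|\zeta-c\|+C\Delta$. Applying Eq. 12 to the controller's own queries, we conclude that
$$\mathbb E\|Gx'-y\|\le\mathbb E\|\zeta-c\|+C\Delta. \tag{14}$$

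*Step 5: assemble.* By Eqs. 13 and 14,
$$\mathbb E\,\Psi(x',Gx')\ge\mathbb E\big[\Psi(x,y)-L\|\zeta-c\|\big]-CL\Delta.$$
Taking the supremum over plans proves the lower bound in Eq. 3. ∎

## C Wide networks: proofs

### C.1 A dual form of the inflation

Let $\tilde\Gamma$ be linear from $(0,0)$ to $(q,\Gamma(q))$, and equal to $\Gamma$ on $[q,1]$. If $q=0$, then $\Gamma(0)=0$ and $\tilde\Gamma=\Gamma$.

The ratio $\Gamma(t)/t$ decreases on $(0,q]$, and $q\Gamma'(q)=\Gamma(q)$ when $q<1$. Hence $\tilde\Gamma$ is convex, $\tilde\Gamma\le\Gamma$, and $A=\int_0^1(\tilde\Gamma')^{1/2}$.

**Lemma 9.** *Let $w$ range over continuous, positive, nonincreasing functions on $[0,1]$. Then*
$$A=\inf_w\ \frac12\Big[w(0)\Gamma(0)+\int_0^1w\,\Gamma'+\int_0^1\frac1w\Big]. \tag{15}$$

*Proof.* Integration by parts gives
$$w(0)\Gamma(0)+\int w\Gamma'=w(1)\Gamma(1)+\int\Gamma\,d(-w)\ \ge\ \int w\tilde\Gamma',$$
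with equality if $w$ is constant on $[0,q]$. By AM–GM, the right side of Eq. 15 is at least $A$. The choice $w=(\tilde\Gamma'+\delta)^{-1/2}$ with $\delta\downarrow0$ attains $A$ in the limit. ∎

### C.2 Upper bound in Theorem 3

*Step 1: linearize the steering.* Fix a plan. Let $B=\sum_ta_tg_t$, which has the law of $B_1$. Put $b_t=\mathbb E\langle\nabla F(B),u_t\rangle$ and $\bar c=\mathbb E\zeta$. Then $\|b\|\le L$ and $\|c-\bar c\|\le\mathbb E\|\zeta-c\|$. Taylor's inequality bounds the value of the plan by
$$\mu+\langle b,c\rangle+\frac\eta2-L\|c-\bar c\|\ \le\ \mu+\langle b,\bar c\rangle+\frac\eta2.$$

*Step 2: two Bessel inequalities.* Condition on the past just after $u_t$ is named. The conditional mean of $\nabla F(B)$ has second moment $\Gamma(\alpha_t)$, and $u_1,\dots,u_t$ are known and orthonormal. So
$$\sum_{s\le t}b_s^2\le\Gamma(\alpha_t).$$

The $z_s$ are orthonormal in $L^2(\Omega;\mathbb R^d)$. For $s\ge t$ they are centered and independent of $e_1,\dots,e_t$, so $\bar c_s=\mathbb E\langle z_s,\sum_{i>t}a_ie_i\rangle$. Hence
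$$\sum_{s\ge t}\bar c_s^2\le1-\alpha_t.$$

*Step 3: summation by parts.* Take $w$ as in Lemma 9 and put $w_t=w(\alpha_t)$. The weights $w_t$ are nonincreasing and the weights $1/w_t$ are nondecreasing. Step 2 therefore gives
$$\sum_tw_tb_t^2\le w_1\Gamma(\alpha_1)+\sum_{t\ge2}w_t\big(\Gamma(\alpha_t)-\Gamma(\alpha_{t-1})\big)\le w(0)\Gamma(0)+\int w\Gamma',$$
$$\sum_t\frac{\bar c_t^2}{w_t}\le\sum_{t<m}\frac{\alpha_{t+1}-\alpha_t}{w_t}\le\int\frac1w.$$
Since $2b_t\bar c_t\le w_tb_t^2+\bar c_t^2/w_t$, Lemma 9 yields $\langle b,\bar c\rangle\le A$. ∎

### C.3 Lower bound in Theorem 3

*Step 1: a time grid.* Let $K=\lceil\sqrt d\rceil$ and $h=1/K$. We construct $0=t_0\le\dots\le t_n=1$, with $n\le2K+1$, such that
$$\sum_{k<n}\sqrt{(t_{k+1}-t_k)\,\Delta_k}\ \ge\ A-3L\sqrt h. \tag{16}$$
Here $\Delta_0=\Gamma(0)$ and $\Delta_k=\Gamma(t_k)-\Gamma(t_{k-1})$.

If $q>0$, let $\kappa=q/\Gamma(q)$, and iterate $t_{k+1}=\kappa\Gamma(t_k)+h$ for as long as the result is at most $q$. Each step advances by at least $h$, because $\kappa\Gamma(t)\ge t$ on $[0,q]$. Let $t_j$ be the last point obtained, so that $j\le K$ and $q-h<\kappa\Gamma(t_j)\le q$. Put $t_{j+1}=q$.

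Then $t_{k+1}-t_k\ge\kappa\Delta_k$ for $k<j$, and $t_{j+1}-t_j\ge\kappa\Delta_j-h$. The terms of Eq. 16 with $k\le j$ therefore sum to at least
$$\sqrt\kappa\,\Gamma(t_j)-L\sqrt h\ \ge\ \frac{(q-h)_+}{\sqrt\kappa}-L\sqrt h\ \ge\ \sqrt{q\Gamma(q)}-2L\sqrt h.$$

In all cases, finish by dividing $[q,1]$ into $K$ equal cells. By Cauchy–Schwarz, the term of each cell after the first is at least the integral of $\sqrt{\Gamma'}$ over the preceding cell. The integral over the last cell is at most $L\sqrt h$. This proves Eq. 16.

*Step 2: the plan.* Use rounds $k=0,\dots,n$, noting that $n+1\le d$. Set
$$a_0=0,\qquad a_{k+1}=c_k=\sqrt{t_{k+1}-t_k}\quad(k<n),\qquad c_n=0.$$
Identify $B_{t_k}$ with $\sum_{i\le k}a_ig_i$. Take $e_0$ arbitrary. Obtain $u_k$ from $M_{t_k}$, and $e_{k+1}$ from $z_k$, by Gram–Schmidt.

*Step 3: the gain.* Let $D_0=M_0$ and $D_k=M_{t_k}-M_{t_{k-1}}$, so that $\mathbb E\|D_k\|^2=\Delta_k$. Let $Q$ project onto the span of $u_0,\dots,u_{k-1}$, which contains $M_{t_{k-1}}$. Then
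$$\mathbb E\langle\nabla F(B_1),u_k\rangle=\mathbb E\langle M_{t_k},u_k\rangle=\mathbb E\|(I-Q)D_k\|.$$

The vector $D_k$ is a $2\eta$-Lipschitz function of the $g_i$, so $\mathbb E\|D_k\|\ge\sqrt{\Delta_k}-2\eta/\sqrt d$. For $k\ge1$, condition on the past before $g_k$. Then $Q$ is fixed and of rank $k$, while $D_k$ is centered and $\eta$-Lipschitz in $g_k$. So $\mathbb E\|QD_k\|^2\le k\eta^2/d$.

Taylor's inequality and Eq. 16 now give
$$\mathbb EF(y)\ge\mu+A-3L\sqrt h-\frac{3n\eta}{\sqrt d}-\frac\eta2.$$

*Step 4: the penalty.* Let $P$ project onto the span of $e_0,\dots,e_k$. By construction,
$$\zeta_k=\langle z_k,Px\rangle+c_k\|(I-P)z_k\|.$$
The first term has second moment at most $1/d$. For the second,
$$\mathbb E\big(\|(I-P)z_k\|-1\big)^2\le\mathbb E\big(\|(I-P)z_k\|^2-1\big)^2\le\frac2d+\frac{(k+1)^2}{d^2}.$$
Hence $\mathbb E\|\zeta-c\|\le C\sqrt{n/d}$. Since $n\le C\sqrt d$, the value of the plan is at least $\mu+A-C(\eta+Ld^{-1/4})$. ∎

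## D Diagnostics and control: proofs

*Proof of Proposition 4.* Cauchy–Schwarz gives $A=\int(\tilde\Gamma')^{1/2}\le\sqrt{\Gamma(1)}$, with equality exactly when $\tilde\Gamma$ is linear. Since $t\Gamma'(t)-\Gamma(t)$ is nondecreasing, this happens exactly when $\Gamma'(1)\le\Gamma(1)$.

For the upper bound in Eq. 9, take $w(t)=\lambda(1-t+\nu^2/J)$ in Eq. 15. The bracket equals
$$2\lambda\nu^2+\lambda^{-1}\log(1+J/\nu^2).$$
Optimize over $\lambda>0$.

For the lower bound, let $w$ be admissible and put $S=\int1/w$. Monotonicity gives $w(t)\ge(1-t)/S$. Since $\Gamma(0)+\int(1-t)\Gamma'=\nu^2$, the bracket is at least $\nu^2/S+S\ge2\nu$. ∎

*Proof of Example 5.* We may take $L=\omega\|\xi\|/\sqrt p$ and $\eta=\omega^2\|\xi\|_\infty/\sqrt d$. As $d\to\infty$, these converge in mean to $\omega$ and $0$. Also $\mu=0$ and
$$\Gamma(t)=\frac{\|\xi\|^2}p\,\omega^2e^{-\omega^2}\cosh(\omega^2t).$$
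Let $s_0$ solve $s_0\tanh s_0=1$. For $\omega^2>s_0$ we have $q=s_0/\omega^2$, and as $d\to\infty$,
$$A\to e^{-\omega^2/2}\Big(\sqrt{s_0\cosh s_0}+\int_{s_0}^{\omega^2}\sqrt{\sinh s}\,ds\Big).$$
This tends to $\sqrt2$ as $\omega\to\infty$, while $J\sim\omega^2/2$. Theorems 2 and 3 give the claim about controllers.

For the best stimulus, take a maximal $1/\omega$-separated subset of the sphere. Its log-cardinality is of order $d\log\omega$. Given $G$, the process $X_x=\sqrt d\,F(Gx)$ is Gaussian in $\xi$. The conditional variance of $X_x-X_{x'}$ is an average of $p$ bounded i.i.d. terms. For distinct points of the subset, their mean is
$$2e^{-\omega^2}\big(\sinh\omega^2-\sinh(\omega^2\langle x,x'\rangle)\big)\ge1-e^{-1/2}.$$
Since $p=d^2$, Hoeffding's inequality and a union bound show that all these variances exceed $1/4$ with probability tending to one. Sudakov's minoration then gives $\mathbb E\max_xX_x\ge C^{-1}\sqrt{d\log\omega}$. ∎

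*Proof of Corollary 6.* Apply Eq. 5 to the $2M$ objectives $\pm F(v,r\,\cdot)$ and to the zero objective, for which $\mathcal V\le0$. Replacing $F$ by $-F$ changes the sign of $\mu$ and leaves $A$ unchanged. The upper bound in Eq. 8 then gives Eq. 10.

The converse follows from Eqs. 3 and 8, since $d^{-1/4}\le T^{-1/2}+\sqrt{T/d}$. ∎
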